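# The Size of the Algorithmic Advantage: How Learning Removes Three Quarters of the Loss from Biased Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a biased reinforcement-learning advisor transmits in the cheap-talk game of Crawford and Sobel (1982). The advisor is a linear $\varepsilon$-greedy Q-learner with a rich vocabulary, and the decision maker best-responds. Every initial condition leads to the same pattern. States below the prior mean are revealed up to an error of the order of the bias $b$, through messages whose meanings keep falling. States above it are pooled as in the most informative equilibrium of the game restricted to those states. The resulting loss is $b/12+O(b^2)$, against $b/3+O(b^2)$ for both the best equilibrium and the best mediator. On average over time, learning beats every mediator for all $0<b<1/2$.

## 1 Introduction

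Consider a platform that sends price advice to its sellers and would like them to charge a little more than they wish to. An algorithm chooses the messages and is retrained each day on the previous day's payoffs. The sellers know this, and they correctly infer what each message currently means.

*Which states does such an algorithm end up revealing? How much better does it do than a rational advisor? And what limits its advantage?*

Calvano, Possnig and Tolvanen (2026), henceforth CPT, simulate this interaction. High states settle into pools. Lower states are almost revealed by a language that never stops moving, which they call an escalator. Both parties earn more than in any equilibrium. This evidence is numerical, and it does not say where the escalator ends or how large the gain is.

We give a complete answer for small bias. The outcome is governed by the action $p$ that the receiver takes after a message sent only through exploration. After finitely many periods, every pool below $p$ has length $O(b)$, and every cutoff above $p$ is within $O(b)$ of an explicit value. The loss in every later period is
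$$\frac{(1-p)^2\,b}{3}+O(b^2).$$
Uniform exploration gives $p=1/2$, so learning removes three quarters of the equilibrium loss. The remaining quarter persists whatever the learning rate or the initialization. A designer can remove it by exploring mostly in high states.

We also give an explicit guarantee that beats optimal mediation for every $b<1/2$. It covers a tabular learner that sees one noisy payoff per period.

Our learner differs from the one CPT analyze. It is greedy apart from exploration, it updates all Q-values at the same rate, and it has many synonyms with an arbitrarily weak preference for their literal use. Some change is needed for a guarantee from all initial conditions: we show that CPT's softmax dynamics can have a stable equilibrium under positive bias, contrary to their Theorem 4. The global behavior of their exact algorithm remains open.

## 2 Related Literature

The game, the best-responding receiver and the escalator picture all come from CPT. They also suggest a small cost of non-literal messages. Their welfare bound concerns convergent runs with aligned interests. Condorelli and Furlan (2023) simulate learning on both sides.

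Existing theory mostly asks which equilibrium learning selects. Gordon et al. (2024) show that best-response dynamics in monotone strategies select the most informative equilibrium under a regularity condition. Sahitaj, Tsikiridis and Bichler (2026) prove local convergence to strict separating equilibria of finite signaling games. Wagner (2012) shows that chaotic evolutionary dynamics can carry information in a small signaling game with opposed interests. We characterize a non-convergent outcome of the Crawford–Sobel game and compute its welfare.

Separation at the bottom and pooling at the top also arise from substantial lying costs (Kartik 2009). Repetition can improve communication when the receiver enforces quotas on messages (Jain 2026). Here lying costs are negligible and receivers are myopic.

Our proofs use three known ideas: the envelope calculation of Goltsman et al. (2009), the bounding of adaptive play by extremal limit points (Milgrom and Roberts 1990), and the comparison of believed and realized payoffs in fictitious play (Monderer, Samet and Sela 1997). The main new tool is a maximum principle for the Q-values, Lemma 2.

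## 3 The Model

The state $X$ is uniform on $\mathbf S_K=\{0,h,\dots,1\}$, where $h=1/(K-1)$. The sender observes it and sends a message, after which the receiver chooses $y\in\mathbb R$. Payoffs are $-(y-x-b)^2$ for the sender and $-(y-x)^2$ for the receiver, with $b>0$. The receiver chooses her posterior mean. If her expected loss is $L$, the sender's is $L+b^2$, so $L$ measures welfare for both.

With a continuum of states, the best equilibrium has $L=b/3+O(b^2)$. For $b\le1/2$, the best mediator attains $L=b(1-b)/3$ (Goltsman et al. 2009). This lower bound also holds on the grid, up to $O(h)$. Indeed, summing the constraints that no type mimics the next one up gives
$$L+b^2\ge 2\,\mathbb E[(1-X)(X+b-y)]-O(h)=b-2L-O(h).$$

### 3.1 Algorithmic Cheap Talk

Each message $m$ has a literal meaning $\lambda(m)\in\mathbf S_K$, and each state is the literal meaning of $n$ synonyms. In period $t$ the *greedy message* $m_t(x)$ maximizes the score
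$$F_t(x,m)=Q_t(x,m)-\kappa\,(x-\lambda(m))^2,$$
with ties broken by a fixed order. The small $\kappa>0$ serves to break the tie among unused messages. The *pool* of $m$ is $\{x:m_t(x)=m\}$. A message is *idle* if its pool is empty and *used* otherwise.

In state $x$ the sender explores with probability $\varepsilon(x)>0$, drawing a message uniformly. Otherwise it sends $m_t(x)$. The receiver knows the current policy and plays $y_t(m)=\mathbb E[X\mid m]$, with expected loss $L_t$. Every idle message therefore induces the *default action*
$$p=\frac{\sum_x x\,\varepsilon(x)}{\sum_x\varepsilon(x)}.$$
We assume $b<p<1$. The type whose ideal action is the default is $x^*=p-b$.

A period consists of a large batch of interactions, after which every entry is updated:
$$Q_{t+1}(x,m)=(1-\alpha)Q_t(x,m)+\alpha\left[-(x+b-y_t(m))^2+\xi_t(x,m)\right].\tag{1}$$
Here $\alpha\in(0,1]$ is the learning rate and $\xi_t$ is an estimation error, which may be adversarial. Without errors this is discounted fictitious play for the sender, and $\alpha=1$ gives best-response dynamics.

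**Assumption (Q).** We have $0<\kappa\le h^2$, and each of $\varepsilon(x)$, $K/n$ and $|\xi_t(x,m)|$ is at most $\delta:=\kappa h^3$.

The exponents are chosen for convenience. The condition on $n$ ensures that spare messages are always available, as in Farrell (1993).

The true payoff difference between two messages is affine in the state. We call a run **linear** if the same holds for $Q_0(x,m)-Q_0(x,m')$ and for each $\xi_t(x,m)-\xi_t(x,m')$. This covers a learner that fits the affine part of its payoffs by regression. It also covers a tabular learner with exact feedback, started from babbling, from full revelation or from any other belief about the receiver.

In a linear run, pools are intervals of states. The *cutoff* between two adjacent pools is the real point between them at which their scores cross. We number cutoffs from the top, $\theta_1(t)\ge\theta_2(t)\ge\cdots$, with $\theta_0=1$ and $\theta_k=0$ if there is no $k$-th cutoff. The cutoffs divide $[0,1]$ into *cells*, one for each used message.

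## 4 Preliminary results

Q-values summarize the recent history of each message. For real $x$, let $W_0(x,m)=(x-x^*)^2$ and
$$W_{t+1}(x,m)=(1-\alpha)W_t(x,m)+\alpha(x+b-y_t(m))^2 .$$
Then $|Q_t+W_t|\le2\delta$ for large $t$. We can write
$$W_t(x,m)=(x-z_t(m))^2+v_t(m),$$
where $a_t(m)=z_t(m)+b$ is the discounted mean of the actions that $m$ has induced and $v_t(m)$ is their variance. We call $a_t(m)$ the *learned meaning* of $m$. With $d=a_t(m)-y_t(m)$,
$$z_{t+1}=z_t-\alpha d,\qquad v_{t+1}=(1-\alpha)(v_t+\alpha d^2).\tag{2}$$

**Lemma 1.** *Let $K$ be large and $|Q_t+W_t|\le2\delta$.*

1. *$W_t(x,m_t(x))\le\min_mW_t(x,m)+O(h^2)$ at every state.*
2. *$\min_mW_t(x,m)\le(x-x^*)^2+4\delta$ on $[0,1]$.*
3. *No pool contains both a state $x_1\le x^*-2h$ and a state $x_2\ge x^*+2h$.*

Thus the language always splits at $x^*$. No message can look better than a long-idle one to types on both sides of $x^*$.

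## 5 Small Bias

Define
$$\bar\theta_k=p+\left(\sqrt{1-p}-k\sqrt{2b}\right)_+^2,\qquad k\ge0.$$
Up to $O(b)$, these are the cutoffs of the most informative equilibrium of the Crawford–Sobel game on $[p,1]$.

**Theorem 1.** *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. Let $0<b<p<1$, let $K$ be large enough given $\alpha,b,p$, and assume (Q). In every linear run, for all $t\ge T$:*

1. *Every pool containing a state below $p$ has length at most $Cb$.*
2. *$|\max\{\theta_k(t),p\}-\bar\theta_k|\le Cb$ for every $k$.*
3. *$\left|L_t-(1-p)^2b/3\right|\le Cb^2$.*
4. *Learned meanings below $x^*$ keep falling:*
$$\left|\,\mathbb E\left[\big(a_t(m_t(X))-a_{t+1}(m_t(X))\big)\mathbf 1\{X<x^*\}\right]-\alpha bp\,\right|\le Cb^2 .$$

*The time $T$ depends only on the parameters and on a bound on $|Q_0|$.*

The intuition is as follows. When neighboring pools have equal length, the top types of each pool imitate the pool above, and all meanings drift down by $\alpha b$ per period. An equilibrium stops this drift by making each pool $4b$ longer than the one below. That produces pools of length of order $\sqrt b$.

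The algorithm need not stop the drift. A message that leaves at the bottom becomes idle, its meaning returns to $p$, and it re-enters near $x^*$. This supply sustains a fine language below $p$. Above $p$ no new messages enter, so the drift has to stop and equilibrium pooling returns. A Crawford–Sobel partition of an interval of length $1-p$ contributes about $(1-p)^2b/3$ to the loss.

The theorem also shows that the location of exploration matters even when its frequency is negligible. Since $C$ does not depend on $p$, choosing $\varepsilon(\cdot)$ so that $p\ge1-\sqrt b$ reduces the loss to $O(b^2)$.

## 6 Larger Bias and Noisy Feedback

*Does the advantage survive at the biases used in simulations, and without batches?*

Consider a **one-sample learner**. Each period it observes a single state, message and payoff $u_t$, with i.i.d. mean-zero payoff noise of finite variance. It updates only that entry, by
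$$Q_{t+1}(x,m)=Q_t(x,m)+\frac{\alpha_t}{\pi_t(x,m)}\big(u_t-Q_t(x,m)\big),$$
where $\pi_t(x,m)$ is the probability of the pair. This is the normalization of Leslie and Collins (2005). We assume $\alpha_t\in(0,1]$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For this learner we drop the bound on $\xi_t$ from (Q).

**Theorem 2.** *Let $p=1/2$, $0<b<1/2$ and $\zeta>0$. Let $K$ be large enough and assume (Q). Consider any run of (1), linear or not, with $\alpha_t=\alpha$, or the one-sample learner. From every initial table, almost surely,*
$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\alpha_tL_t}{\sum_{t\le T}\alpha_t}\le G(b)+\zeta,$$
*where*
$$G(b)=\min\left\{\frac{2b\sqrt{1/12+b^2}-b^2}{3},\ \frac1{48}+\frac{b^2}4\right\}<\frac{b(1-b)}3 .$$

At the two biases that CPT simulate, the losses compare as follows.

| $b$ | Best equilibrium | Best mediator | Guarantee $G(b)$ |
|---|---|---|---|
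| 0.1 | 0.031 | 0.030 | 0.017 |
| 0.2 | 0.061 | 0.053 | 0.031 |

## 7 Positive temperature

CPT's theory concerns $K$ messages, the softmax policy $\mu(x,m)\propto e^{Q(x,m)/\tau}$, and the dynamics
$$\dot Q(x,m)=\bar\mu(x,m)\left[-(x+b-y(m))^2-Q(x,m)\right],\tag{3}$$
where $\bar\mu=(1-\varepsilon)\mu+\varepsilon/K$ and $y(m)$ is the posterior mean under $\bar\mu$. In this regime the escalator can stop.

**Theorem 3.** *Take a partition equilibrium with at least two pools, in which every state strictly prefers its own action to the other equilibrium actions. Suppose the lowest action lies in $(0,b)$. As $\varepsilon\to0$ and $\tau/\varepsilon^2\to0$, (3) has asymptotically stable rest points whose policies converge to this equilibrium.*

One example has $K=21$, $b=0.2$ and two pools, the lower one being $\{0,0.05,0.1\}$. By CPT's Proposition 1, attractors of (3) are learnt with positive probability. The example therefore conflicts with their Theorem 4, which states that no equilibrium is learnt. The step that fails is their Lemma 2, which treats unused messages as exponentially unlikely.

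At our rest point, the lowest type sends each spare message with probability of order $\varepsilon$. This pulls the meaning of those messages down until they tempt nobody else. Low types occupy spare messages in a similar way in Blume, Board and Kawamura (2007). A greedy learner cannot mix in this way.

## 8 Conclusion

A biased learning advisor keeps its language informative by recycling messages, and it can do so only below the point where they re-enter. This determines both the shape of long-run communication and its value. It remains open whether the same law holds with only $K$ messages, or when visited entries are updated without normalization. Non-uniform priors are another natural next step.

## References

- Blume, A., O. Board and K. Kawamura (2007). Noisy talk. *Theoretical Economics* 2.
- Calvano, E., C. Possnig and J. Tolvanen (2026). The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035.
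- Condorelli, D. and M. Furlan (2023). Cheap talking algorithms. arXiv:2310.07867.
- Crawford, V. and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.
- Farrell, J. (1993). Meaning and credibility in cheap-talk games. *Games and Economic Behavior* 5.
- Goltsman, M., J. Hörner, G. Pavlov and F. Squintani (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory* 144.
- Gordon, S., N. Kartik, M. Lo, W. Olszewski and J. Sobel (2024). Effective communication in cheap-talk games. Working paper hal-04743271.
- Jain, A. (2026). Dynamic cheap talk without feedback. arXiv:2604.26443.
- Kartik, N. (2009). Strategic communication with lying costs. *Review of Economic Studies* 76.
- Leslie, D. and E. Collins (2005). Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization* 44.
- Milgrom, P. and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.
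- Monderer, D., D. Samet and A. Sela (1997). Belief affirming in learning processes. *Journal of Economic Theory* 73.
- Sahitaj, R., A. Tsikiridis and M. Bichler (2026). On the convergence of first-order methods in signaling games. arXiv:2611.10619.
- Wagner, E. (2012). Deterministic chaos and the evolution of meaning. *British Journal for the Philosophy of Science* 63.

## Appendix A: Proofs

In A.1–A.3, $t$ is large enough that $|Q_t+W_t|\le2\delta$. The symbol $o(1)$ denotes a term that vanishes as $K\to\infty$, uniformly over runs and such periods. By Bayes' rule, the action after a used message is within $O(\delta)$ of the mean of its pool.

### A.1 Proof of Lemma 1

Part 1 holds because $|F_t+W_t|\le\kappa+2\delta$.

At most $K$ messages are used in any period. So among the $n$ synonyms of any state, one has been used in periods of total discounted weight at most $K/n\le\delta$. This message has $W_t(x,m)\le(x-x^*)^2+4\delta$ on $[0,1]$, which proves part 2.

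For part 3, let $\tilde F(x,m)=-W_t(x,m)-\kappa(x-\lambda(m))^2$, and suppose $m$ is greedy at both $x_1$ and $x_2$. It is then $4\delta$-optimal for $\tilde F$ at both points. Differences of $\tilde F$ across messages are affine in $x$, so $m$ is $4\delta$-optimal on all of $[x_1,x_2]$.

The affine function $W_t(x,m)-(x-x^*)^2$ is nonnegative at $x^*$, and hence on $[x_1,x^*]$ or on $[x^*,x_2]$. That interval contains a state $x\neq\lambda(m)$, at which $\tilde F(x,m)\le-(x-x^*)^2-\kappa h^2$. Some message with literal meaning $x$ has $\tilde F\ge-(x-x^*)^2-4\delta$ there. Thus $\kappa h^2\le8\delta$, which is false for $h<1/8$. $\square$

Part 1 gives an envelope inequality. With $w(x)=W_t(x,m_t(x))$ and $z(x)=z_t(m_t(x))$,
$$w(x\pm h)\le w(x)\pm2h\,(x-z(x))+O(h^2).\tag{4}$$

### A.2 Proof of Theorem 1

We may assume $b\le1/2$, since otherwise a large $C$ suffices. Constants in $O(\cdot)$ depend only on $\alpha$. By Lemma 1, the following hold up to $o(1)$.

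- **(F1)** If $x$ is in the cell of $m$, then $W_t(x,m)=\min_{m'}W_t(x,m')\le(x-x^*)^2$.
- **(F2)** The action after a used message is the midpoint of its cell.
- **(F3)** $x^*$ is a cutoff. It divides the cells into a lower side and an upper side.

**Step 1: a maximum principle.** Set $\sigma=-b^2$ on the lower side and $\sigma=b+b^2$ on the upper side. Let
$$g=b-\sigma,\qquad \underline v=(1-\alpha)g^2 .$$
On both sides $b^2\le|g|\le2b$, $|\sigma|\le2b$ and $\sigma g\le-b^3$. By (2), $\underline v$ is the long-run variance of a message that always has $d=g$.

For a given side, let $P_t$ be the maximum of
$$(x-z_t(m))^2+\max\{v_t(m),\underline v\}-2\sigma(x-x^*)$$
over the used messages $m$ on that side and the points $x$ in their cells.

**Lemma 2.** *There is $A=A(\alpha)$ such that, on each side,*
$$P_{t+1}\le\max\{P_t,Ab^2\}-\alpha b^3+o(1).$$

*Proof.* We omit $o(1)$ terms. Each step involves a bounded number of bounded quantities, and all strict margins are independent of $K$.

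Translate states and actions so that $x^*=0$. Drop the index $t$ and mark period $t+1$ with primes. Put
$$P=\max\{P_t,Ab^2\},\qquad B(x)=P+2\sigma x,\qquad \gamma_m=(\underline v-v_m)_+ .$$
Then $B\ge P$ on the side considered, $0\le\gamma_m\le g^2\le4b^2$, and
$$W(x,m)+\gamma_m\le B(x)\quad\text{on the cell of }m.\tag{5}$$

Let $\rho_m$ be half the length of the cell of $m$. Let $\beta_-$ and $\beta_+$ be the values of $\sqrt B$ at its ends nearer to and farther from $0$. Then $\beta_+^2-\beta_-^2=4|\sigma|\rho_m$, and (5) gives $2\rho_m\le\beta_-+\beta_+$. Hence
$$\beta_+-\beta_-\le2|\sigma|,\qquad \rho_m+|\sigma|\le\beta_+ .\tag{6}$$
The second inequality is clear for large $A$ if $2\rho_m\le\beta_+$. Otherwise it follows by expanding $(2\rho_m-\beta_+)^2\le\beta_+^2-4|\sigma|\rho_m$.

Fix a point $x$ on this side, lying in the period-$(t+1)$ cell of a message $j$. We must show that
$$W'(x,j)+\gamma'_j-B(x)\le-\alpha b^3.\tag{7}$$
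For each period-$t$ cell on this side, let $q_m=z'_m+\sigma$. This point minimizes $W'(\cdot,m)-B$. One of the following three cases holds.

*Case 1: $x$ lies between $0$ and $q_m$, where $m$ is the innermost cell.* By (F1), $z_m=0$. Then (5) gives $4\rho_m^2\le P+4|\sigma|\rho_m$, so $2\rho_m\le\sqrt P+4b$. Therefore
$$|x|\le|q_m|\le\rho_m+3b\le\sqrt P/2+5b.$$
Since $W'(x,j)\le x^2$ by (F1), (7) holds for large $A$.

*Case 2: $x$ lies between $q_m$ and the endpoint $E$ of the state space, where $m$ is the outermost cell.* The distance $|E+b-y_m|$ is $\rho_m+b$ on the upper side and $|\rho_m-b|$ on the lower side. By (6), it is at most $\beta_+-|g|$ in both cases. Convexity gives
$$W'(x,j)-B(x)\le W'(E,m)-B(E)\le\alpha\left[(\beta_+-|g|)^2-\beta_+^2\right]\le-\alpha|g|\beta_+ .$$
Adding $\gamma'_j\le g^2$ proves (7) when $\alpha\sqrt A\ge3$.

*Case 3: $x$ lies between $q_1$ and $q_2$ for two adjacent cells.* Label them so that cell 1 is the lower one, and let $\theta$ be their common cutoff. Write $x=w_1q_1+w_2q_2$ with nonnegative weights summing to one. Then $x$ minimizes $(1-\alpha)f_0+\alpha f_1$, where
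$$f_0(r)=\sum w_mW(r,m)-B(r),\qquad f_1(r)=\sum w_m(r+b-y_m)^2-B(r).$$
These are monic quadratics whose minimizers differ by $\sum w_md_m$. So
$$W'(x,j)-B(x)\le(1-\alpha)\min f_0+\alpha\min f_1+\alpha(1-\alpha)\Big(\sum w_md_m\Big)^2 .$$

Since $W(\theta,1)=W(\theta,2)$, (5) gives $\min f_0\le-\max\{\gamma_1,\gamma_2\}$. Since $y_2-y_1=\rho_1+\rho_2$,
$$\min f_1=\sum w_m\big(\rho_m^2-B(y_m)\big)-(w_1\rho_1-w_2\rho_2)^2+2\sigma b-\sigma^2 .$$
Using $(\sum w_md_m)^2\le\sum w_md_m^2$, we obtain
$$W'(x,j)-B(x)\le-(1-\alpha)\max\{\gamma_1,\gamma_2\}-\alpha D,\tag{8}$$
where
$$D=(w_1\rho_1-w_2\rho_2)^2+\sum w_m\Gamma_m,\qquad \Gamma_m=B(y_m)-\rho_m^2-(1-\alpha)d_m^2-2\sigma b+\sigma^2 .$$

Let $s_m=d_m-g$, so that $z_m-y_m=s_m-\sigma$. Applying (5) at both ends of the cell gives
$$B(y_m)\ge\rho_m^2+(s_m-\sigma)^2+2\rho_m|s_m|+\underline v .\tag{9}$$
Substituting this into $\Gamma_m$ yields
$$\Gamma_m\ge\alpha s_m^2+2\rho_m|s_m|-2\big((1-\alpha)b+\alpha\sigma\big)s_m-2\sigma g\ \ge\ (2\rho_m-4b)|s_m|+2b^3 .\tag{10}$$

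If $D\ge5b^2/\alpha$, then (8) already implies (7). So suppose $D<5b^2/\alpha$, and put $\beta=\sqrt{B(\theta)}\ge\sqrt A\,b$. By (9) and $|B(y_m)-\beta^2|\le4b\rho_m$, the ratios $\tilde\rho_m=\rho_m/\beta$ and $\tilde d_m=d_m/\beta$ satisfy $\tilde\rho_m+|\tilde d_m|\le1+O(A^{-1/2})$. Dividing $D$ by $\beta^2$ gives
$$(w_1\tilde\rho_1-w_2\tilde\rho_2)^2+\sum w_m\left(1-\tilde\rho_m^2-(1-\alpha)\tilde d_m^2\right)\le O(A^{-1/2}).$$

On the compact set where $\tilde\rho_m+|\tilde d_m|\le1$, the left side is continuous and nonnegative. Its sum vanishes only if $\tilde\rho_m=1$ and $\tilde d_m=0$ whenever $w_m>0$. Its first term then vanishes only if $w_1=w_2=1/2$. By taking $A$ large, we can therefore make $(w_m,\tilde\rho_m,\tilde d_m)$ as close to $(1/2,1,0)$ as we wish, for both $m$.

It follows that $x-\theta=w_2\rho_2-w_1\rho_1+(1-\alpha)\sum w_md_m-g$ is small relative to $\beta$. So $x$ lies in the old cell of some $i\in\{1,2\}$, and $|x+b-y_i|\le1.1\beta$.

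Every other message $m\notin\{1,2\}$ has $|x+b-y_m|\ge1.8\beta$. For a used message this holds because its action lies outside the two cells. For an idle message the distance is $|x|$, and both cells lie on the same side of $0$. By (F1), $W'(x,m)\ge W'(x,i)+2\alpha\beta^2$. Hence $j\in\{1,2\}$.

Finally, (2) gives
$$\underline v-v_j'=(1-\alpha)(\underline v-v_j)+\alpha(1-\alpha)(g^2-d_j^2),$$
so $\gamma_j'\le(1-\alpha)\gamma_j+4\alpha b|s_j|$. For large $A$, (10) gives $D\ge2b^3+4b|s_j|$. Together with (8), these prove (7). $\square$

The quantity $P_t$ is bounded by an absolute constant. For large $K$, Lemma 2 therefore gives $P_t\le Ab^2$ on both sides from some uniform time on. We now return to the original coordinates and set
$$B(x)=Ab^2+2\sigma(x-x^*).$$
Inequalities (5), (6) and (9) hold for this $B$, up to $o(1)$. By (6), a cell containing $x$ has half-length at most $\sqrt{B(x)}+2b+o(1)$. Since $B=O(b^2)$ below $p$, this proves **part 1**.

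**Step 2: the cutoffs are not too low.** By (6), $\sqrt B$ falls by at most $2\sigma$ across each upper cell. Going down $k$ cells from the top, and stopping if we reach $x^*$, we find
$$\sqrt{\max\{\theta_k,p\}-x^*+Ab/2}\ \ge\ \sqrt{1-p}-k\sqrt{2\sigma}-o(1).$$
Only $k\le(2b)^{-1/2}$ matters, and for these $k\sqrt{2\sigma}\le k\sqrt{2b}+b$. Hence $\max\{\theta_k,p\}\ge\bar\theta_k-O(b)$.

**Step 3: the cutoffs are not too high.** Choose $R=O(b)$, with $R\ge b$, such that
$$\sqrt{B(x)}+4b\le x-x^*-b\qquad\text{for }x\ge x^*+R.$$
At such a state, the current loss from the greedy message is at least $b^2$ below the loss $(x-x^*)^2$ from an idle message. By Lemma 1(1), the state does not switch to an idle message in the next period.

Let $c=x^*+2R$ and $\phi_k(t)=\max\{\theta_k(t),c\}$. Suppose that $\theta_k(t+1)>c$. Then the top $k+1$ messages of period $t+1$ were all used in period $t$.

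Take two of them, with period-$t$ actions $y>\tilde y$, and let $\Delta_t$ be the difference of their scores. It is affine and increasing. By (1),
$$\Delta_{t+1}(x)=(1-\alpha)\Delta_t(x)+\alpha\left[2(y-\tilde y)\Big(x+b-\frac{y+\tilde y}2\Big)+O(\kappa)\right],$$
where the error term is affine. Since $y-\tilde y\ge h-O(\delta)$ and $\kappa\le h^2$, the bracket has slope at least $h$. Its zero is $(y+\tilde y)/2-b+O(h)$. In particular $\Delta_{t+1}$ is increasing, so these messages keep their order.

The messages of new ranks $k$ and $k+1$ therefore had old ranks at least $k$ and $k+1$. The zero of their $\Delta_t$ is at most $\theta_k(t)$. Their actions satisfy $y\le(\phi_{k-1}+\phi_k)/2+O(h)$ and $\tilde y\le(\phi_k+\phi_{k+1})/2+O(h)$. The zero of $\Delta_{t+1}$ is a weighted average of the zeros of its two terms, so
$$\theta_k(t+1)\le(1-\omega)\phi_k(t)+\omega\left[\frac{\phi_{k-1}(t)+2\phi_k(t)+\phi_{k+1}(t)}4-b+O(h)\right].$$
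The slope of $\Delta_t$ is bounded, so $\omega\le1$ is bounded below by a positive multiple of $\alpha h$.

Let $\Theta_k=\limsup_t\sup\phi_k(t)$, where the supremum is over runs with the given bound on $|Q_0|$. Put $T_k=\Theta_k-c$ and $G_k=T_{k-1}-T_k\ge0$. Let $b'=b-b^2$, which absorbs the $O(h)$ term for large $K$. Passing to the limit along a sequence that attains $\Theta_k$ gives
$$G_k\ge G_{k+1}+4b'\qquad\text{whenever }T_k>0 .$$

Also $T_k=0$ for $k\ge K$. So if $T_k>0$, then by convexity
$$T_k\le\sum_{i\ge1}(G_k-4b'i)_+\le\int_{1/2}^\infty(G_k-4b'r)_+\,dr=\frac{(G_k-2b')^2}{8b'} .$$
Thus $T_{k-1}=T_k+G_k\ge(\sqrt{T_k}+\sqrt{2b'})^2$. Since $T_0\le1-p$, induction gives
$$T_k\le\left(\sqrt{1-p}-k\sqrt{2b'}\right)_+^2 .$$
Hence $\Theta_k\le\bar\theta_k+O(b)$. With Step 2, this proves **part 2**.

**Step 4: the loss.** We have $L_t=\sum_m(2\rho_m)^3/12+o(1)$. By (9), $\rho_m^2\le B(y_m)+o(1)$, so
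$$L_t\le\frac13\int_0^1B+o(1)=\frac{(1-p)^2b}3+O(b^2).$$

For the lower bound, let $\ell_k=\max\{\theta_{k-1},p\}-\max\{\theta_k,p\}$ and $\bar\ell_k=\bar\theta_{k-1}-\bar\theta_k$. The $\bar\ell_k$ are nonincreasing, with $\bar\ell_1^2\le8b$. By part 2, the partial sums of $\ell_k-\bar\ell_k$ are $O(b)$. Convexity and summation by parts give
$$\sum\ell_k^3\ge\sum\bar\ell_k^3+3\sum\bar\ell_k^2(\ell_k-\bar\ell_k)\ge\sum\bar\ell_k^3-O(b^2).$$
If $\bar y_k$ is the midpoint of $[\bar\theta_k,\bar\theta_{k-1}]$, direct calculation gives $\bar\ell_k^2/4=2b(\bar y_k-p)+O(b^2)$. Therefore
$$\sum\frac{\bar\ell_k^3}{12}=\frac13\int_p^12b(x-p)\,dx+O(b^2)=\frac{(1-p)^2b}{3}+O(b^2).$$
This proves **part 3**.

**Step 5: the drift.** On the lower side $w=O(b^2)$. Summing (4) over that side in both directions gives $\mathbb E[(X-z(X))\mathbf 1\{X<x^*\}]=O(b^2)$. The lower side is a union of pools, so we may replace $X$ by the action $y=y_t(m_t(X))$ at a cost of $o(1)$. Now $a_t-a_{t+1}=\alpha(b+z-y)$ and $\mathbb P(X<x^*)=p-b+o(1)$. This proves **part 4**. $\square$

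### A.3 Proof of Theorem 2

**The one-sample learner.** Its update has the form (1) with step $\alpha_t$. The error $\xi_t$ is a martingale difference. Because $\pi_t$ is bounded below, the conditional variance of $\xi_t(x,m)$ is at most a constant times $1+Q_t(x,m)^2$. Convexity gives, for each entry and some constant $C'$,
$$\mathbb EQ_{t+1}^2\le(1-\alpha_t)\mathbb EQ_t^2+C'\alpha_t+C'\alpha_t^2(1+\mathbb EQ_t^2).$$
So the second moments are bounded. Hence $\sum\alpha_t\xi_t(x,m)$ and $\sum\alpha_t\xi_t(x,m_t(x))$ converge almost surely. If we define $W_t$ with steps $\alpha_t$, summation by parts gives $Q_t+W_t\to0$. Lemma 1 and (4) therefore eventually apply to both learners.

**A bound in each period.** Below, $\mathbb E$ and $\|\cdot\|$ refer to the uniform state, and $y,z,v$ are evaluated at $m_t(X)$. Put $r=X-y$ and $e_t=z-y$. Up to $o(1)$, we have $\mathbb Er^2=L_t$, and $r$ is orthogonal to bounded functions of the message. Thus
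$$\mathbb Ew=L_t+\|e_t\|^2+\mathbb Ev+o(1).\tag{11}$$

At the state nearest $x^*$, $w=O(h^2)$. Summing (4) outward from that state and then averaging gives
$$\mathbb Ew\le-2\,\mathbb E[\psi(X)(r-e_t)]+o(1),\qquad \psi(x)=x-\mathbf 1\{x>x^*\}.$$
By Lemma 1(3), the event $\{X>x^*\}$ differs from a union of pools by a bounded number of states. So $\mathbb E[\psi r]=L_t+o(1)$. Also $\|\psi\|^2=1/12+b^2+o(1)$. With (11) and Cauchy–Schwarz,
$$3L_t\le2\sqrt{1/12+b^2}\,\|e_t\|-\|e_t\|^2+o(1).\tag{12}$$

**Averaging over time.** Let $V_t(x)=\max_mF_t(x,m)$. Then $V_{t+1}(x)\ge F_{t+1}(x,m_t(x))$. By (1) and (11),
$$\mathbb EV_{t+1}-\mathbb EV_t\ge\alpha_t\left[\|e_t\|^2-b^2+\mathbb E\,\xi_t(X,m_t(X))-o(1)\right].$$
Along a run $V_t$ is bounded. The error terms are either at most $\delta$ or have a convergent weighted sum. So the long-run weighted average of $\|e_t\|^2$ is at most $b^2+o(1)$.

The right side of (12) is concave in $\|e_t\|^2$ and increasing in it on $[0,1/12+b^2]$. Jensen's inequality gives the first term of $G(b)$.

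The split at $x^*$ alone gives
$$L_t\le\frac{(x^*)^3+(1-x^*)^3}{12}+o(1)=\frac1{48}+\frac{b^2}4+o(1),$$
which is the second term. The first term is below $b(1-b)/3$ for $b<1/\sqrt6$, and the second is below it for $1/14<b<1/2$. $\square$

### A.4 Proof of Theorem 3

Here $K$ is fixed and limits are taken as $\varepsilon\to0$ and $\tau/\varepsilon^2\to0$. Let the pools be $I_1<\dots<I_N$, with actions $y_1^*<\dots<y_N^*$. We have $0<y_1^*<1/2$, so $N<K$. Assign message $m$ to $I_m$ and call the messages $s>N$ spare. Put $c=b-y_1^*>0$ and $\Lambda=\log(1/\varepsilon)$.

**Existence.** Consider actions with $|y_m-y_m^*|\le\varepsilon^{1/4}$ for $m\le N$. Give all spare messages the action
$$y_s=y_1-\frac{r\tau\Lambda}{2c},\qquad r\in[1/2,3/2].$$
Set $Q(x,m)=-(x+b-y_m)^2$. For $x\in I_1$, the gap $Q(x,1)-Q(x,s)=(y_1-y_s)(2x+2b-y_1-y_s)$ gives
$$\mu(x,s)=\varepsilon^{\,r(1+x/c)+o(1)} .$$
By strictness, all other departures from the equilibrium have probability exponentially small in $1/\tau$.

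The posterior mean after $m\le N$ is therefore $y_m^*+O(\varepsilon^{1/3})$. After a spare message it tends to $0$ when $r=1/2$ and to $1/2$ when $r=3/2$, while $y_s\to y_1^*$. So each difference between an action and its posterior mean has opposite signs on the corresponding opposite faces of the box. The Poincaré–Miranda theorem gives a common zero, which is a rest point of (3).

At this rest point, $\mu(x,s)=o(\mu(0,s))$ for $x>0$. Since $y_s\to y_1^*\in(0,1/2)$, the probability $\pi:=\mu(0,s)$ is of exact order $\varepsilon$.

**Stability.** Suppose that, along some sequence of parameters, the Jacobian has an eigenvalue $\chi$ with $\operatorname{Re}\chi\ge0$. By conjugation, take $\chi$ in the closed first quadrant. Let hats denote variations along an eigenvector. Then
$$\left(1+\frac{\chi}{\bar\mu(x,m)}\right)\hat Q(x,m)=2(x+b-y_m)\,\hat y_m .$$

Choose reference states $x_m=0$ for $m=1$ and for spare $m$, and $x_m\in I_m$ otherwise. Put $\omega_m=1+\chi/\bar\mu(x_m,m)$ and $Z_m=\hat y_m/\omega_m$. Since $\bar\mu(x,m)=O(\bar\mu(x_m,m))$, we have $\hat Q(x,m)=O(|Z_m|)$. Normalize so that $\max_m|Z_m|=1$.

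With $H_m=\sum_x\bar\mu(x,m)$, differentiating the softmax and Bayes' rule gives
$$\hat\mu(x,m)=\frac{\mu(x,m)}\tau\Big(\hat Q(x,m)-\sum_{m'}\mu(x,m')\hat Q(x,m')\Big),\qquad H_m\hat y_m=(1-\varepsilon)\sum_x(x-y_m)\hat\mu(x,m).$$
For $2\le m\le N$, these variations are exponentially small. For spare $s$,
$$\hat\mu(0,s)=\frac{2c\pi}{\tau}\big(Z_s-Z_1+o(1)\big),\qquad \hat\mu(x,s)=o(\pi/\tau)\ \text{ for }x>0 .$$
Hence $\omega_sZ_s=-(J/\tau)(Z_s-Z_1+o(1))$, where $J=2cy_s(1-\varepsilon)\pi/H_s>0$.

The number $\nu=\tau\omega_s/J$ is the same for all spare messages and lies in the closed first quadrant. We obtain $(1+\nu)Z_s=Z_1+o(1)$, which forces $|Z_1|\to1$.

The sums $\sum H_m$ and $\sum H_my_m$ do not depend on the policy. Since $\hat H_s=O(\varepsilon/\tau)$ and $y_s-y_1=O(\tau\Lambda)$,
$$\sum_mH_m\hat y_m=-\sum_m\hat H_m(y_m-y_1)=O(\varepsilon\Lambda)=o(1).$$
Dividing by $Z_1$,
$$H_1\omega_1+\frac{(K-N)H_sJ}{\tau}\,\frac{\nu}{1+\nu}\,(1+o(1))=o(1).$$

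Both $\omega_1$ and $\nu/(1+\nu)$ lie in the closed first quadrant, where the modulus of a sum is at least that of each term. So the left side has modulus at least $(1-o(1))H_1|\omega_1|\ge1-o(1)$, a contradiction. All eigenvalues therefore have negative real part. $\square$
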